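# SliceCode: Convex Optimization with Nearly Linear Memory and Polynomially Many Queries by Regenerating Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizers such as Adam, AdaBelief and FastAdaBelief store only a few vectors, but their guarantees are polynomial in the inverse accuracy or the condition number. Cutting-plane methods depend on both only logarithmically, but they store an $n\times n$ matrix. We show that a single algorithm can have both advantages. SliceCode minimizes a convex function with Lipschitz gradient and Hessian to accuracy $\epsilon$ using $(nL)^{O(1)}$ function evaluations and $O(nL\log^8(nL))$ bits of memory. Here $L=\lceil\log_2(n\Gamma/\epsilon)\rceil$, and $\Gamma$ bounds the problem constants. The same bounds hold for piecewise-linear convex functions with bounded integer coefficients. The key is a geometric theorem: the Hessians of a squared norm on a few subspaces of polylogarithmic dimension determine the norm up to a polynomial factor. A full preconditioner can therefore be recomputed from the oracle instead of being stored. This answers the polynomial-query, nearly-linear-memory question of Woodworth and Srebro for both function classes.

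## I. Introduction

The memory of an optimizer largely decides whether it can be used for training. Adam [1] keeps two moment vectors besides the parameters, and AdaBelief [2] centers the second moment. SAdam [3] and FastAdaBelief [4] modify the step size to exploit strong convexity, and both report $O(\log T)$ regret. These methods all seek faster convergence through curvature information that fits in a few vectors.

Against adversarial losses, logarithmic regret cannot be improved [5]. On a fixed objective, however, it gives only an error of order $\log T/T$. Acceleration [6] converges geometrically, but pays the square root of the condition number. Cutting-plane methods [7] depend only logarithmically on accuracy and conditioning, at the price of quadratic memory.

This leaves a basic question: *can an optimizer with nearly linear memory converge in a number of queries polynomial in $n$ and $\log(1/\epsilon)$, however ill-conditioned the objective is?* Woodworth and Srebro [8] posed the memory–query tradeoff for Lipschitz convex functions. Subsequent lower bounds [9]–[12] show that limited memory costs polynomial factors in $n$. For feasibility problems with a separation oracle, Blanchard [13] proved that nearly linear memory forces almost $\epsilon^{-2}$ queries; see also [14].

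The closest upper bound is the recursive cutting-plane method [15]. It saves a factor $p$ in memory and needs a number of queries exponential in $p$. Other low-memory results require a multiscale decomposition of the objective [16] or a linear system [17]. To our knowledge, no earlier method with memory $n^{2-c}L^{O(1)}$ makes polynomially many queries on either class studied here. Table I compares the guarantees.

**Table I.** Guarantees on smooth $\sigma$-strongly convex objectives. $\tilde O$ hides powers of $L$.

| Optimizer | Memory | Queries |
|---|---|---|
| SAdam, FastAdaBelief [3], [4] | $\tilde O(n)$ | polynomial in $1/\epsilon$ |
| Accelerated gradient [6] | $\tilde O(n)$ | $\tilde O(\sqrt{\Gamma/\sigma})$ |
| Cutting planes [7] | $\tilde O(n^2)$ | $\tilde O(n)$ |
| Recursive cutting planes [15] | $\tilde O(n^2/p)$ | $(O(nL/p))^p$ |
| **SliceCode** | $\tilde O(n)$ | $(nL)^{O(1)}$ |

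Our contributions are as follows.

- We prove that every smooth norm has an approximating ellipsoid that can be regenerated from polylogarithmically many stored vectors (Theorem 2).
- We obtain an optimizer with nearly linear memory and polynomially many value queries, for smooth and for piecewise-linear convex functions (Theorem 1).
- For strongly convex objectives, its dependence on the condition number is polylogarithmic (Corollary 1).

Several ingredients are classical. Alternating sampling with re-rounding comes from random-walk algorithms [18], [19]. We also use pairwise independent sampling [20] and modular black-box linear algebra [17], [21]. The geometric proof adapts Pisier's argument for the $K$-convexity bound [22] and the leave-one-out idea of the cavity method [23].

## II. Notation and Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_{\rm op}$ for the operator norm, and $\mathbb B$ for the Euclidean unit ball. A general norm is $\|\cdot\|$, with dual $\|\cdot\|_*$. The parameters $\Gamma\ge2$ and $\epsilon\le1$ are powers of two. "Poly" means $(nL)^{O(1)}$, and all implied constants are absolute. After adding dummy variables, we may assume that $n$ exceeds an absolute constant.

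### B. Optimization with Limited Memory

We use the model of [8]. An algorithm with $M$ bits of memory retains only $M$ bits between oracle calls. It may draw fresh randomness, but any randomness it reuses must be stored. Our oracle returns only $f(x)$.

### C. FastAdaBelief

FastAdaBelief divides its momentum vector by a diagonal matrix built from past gradients. The diagonal restriction keeps the memory linear, but it cannot represent general correlations between coordinates. SliceCode uses a full matrix and stores only a description of the points at which that matrix can be measured again.

## III. SliceCode

### A. Algorithm Design

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex, satisfies $|f(0)|\le\Gamma$, and has a minimizer with $|x^*|\le\Gamma$.

**Assumption 2.** One of the following holds, and the algorithm knows which.

- (a) Both $\nabla f$ and $\nabla^2f$ are $\Gamma$-Lipschitz.
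- (b) The function $f$ is a maximum of at most $\Gamma$ unknown affine functions, with integer coefficients of magnitude at most $\Gamma$.

We first describe how to encode a norm. Suppose $\phi=\frac12\|\cdot\|^2$ is $C^2$ away from the origin, and put $H=\nabla^2\phi$. For $\delta\in(0,1)$, set
$$D=\lceil\log_2n\rceil,\qquad C=(80D^2)^2,\qquad m=40D^3C .$$
Let $J$ be the least integer with $C^{J/2}\ge8n^2/\delta$. Since $n$ is large, $m+1\le n$.

**Definition 1 (slices).** For $Q\succeq0$, let $\pi_Q$ be the distribution on $S\in\mathbb R^{n\times(m+1)}$ with density proportional to $e^{-V(S)}$, where
$$V(S)=\Psi(S)+\tfrac12\operatorname{tr}(S^\top QS),\qquad \Psi(S)=\mathbb E_{c\sim N(0,I_{m+1})}\phi(Sc).$$
Write $S=[U,v]$, where $v$ is the last column, and put $H_U=\mathbb E_{c\sim N(0,I_m)}H(Uc)$.

The Hessian may concentrate on very thin sets, so we estimate $H_U$ by importance sampling.

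**Definition 2 (probes).** Let $u$ be the first column of $U$. Given $(\xi,c')\in\mathbb R\times\mathbb R^{m-1}$, put $z=U(0,c')$ and let $s$ solve
$$s+\langle\nabla\phi(z+su),u\rangle=\xi. \tag{1}$$
The left side has derivative $1+u^\top H(z+su)u\ge1$, so the solution is unique. With $y=z+su$, the probe is
$$Y=\frac{\varphi(s)}{\chi(\xi)}\cdot\frac{H(y)}{1+u^\top H(y)u}, \tag{2}$$
where $\varphi$ and $\chi$ are the standard normal and Cauchy densities.

For seeds $\alpha,\beta\in[0,1)^m$, convert each point $\alpha+i\beta \bmod 1$, $1\le i\le P$, into a pair $(\xi,c')$. Use the Cauchy quantile function on the first coordinate and the normal quantile function on the others. Let $\hat H(U,\alpha,\beta)$ be the average of these $P$ probes. For independent uniform seeds, the probes are pairwise independent given $U$.

> **Algorithm 1: Encode**
>
> 1. Set $Q_0=0$.
> 2. For $j=0,\dots,J-1$, draw $[U_j,v]\sim\pi_{Q_j}$ and uniform seeds $\alpha_j,\beta_j$. Define $Q_{j+1}=C\big(Q_j+\hat H(U_j,\alpha_j,\beta_j)\big)$.
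> 3. Return the code $(U_j,\alpha_j,\beta_j)_{j<J}$.

The matrices $Q_j$ are never stored. Their entries are recomputed from the code when needed.

To minimize $f$, we use the modified objective
$$F(x)=\begin{cases}f(x)+\epsilon|x|^4/\Gamma^4&\text{in case (a)},\\ f(x)+4n\Gamma(|x|_\infty-\Gamma)_+&\text{in case (b)}.\end{cases}$$
Take a sufficiently large $r=2^{O(L)}$. Put $t_0=\epsilon r^4/\Gamma^4$ in case (a) and $t_0=4n\Gamma r$ in case (b). The added term dominates $f$ at this scale, so
$$\tfrac r2\mathbb B\subseteq\{F\le t_0\}\subseteq2r\sqrt n\,\mathbb B. \tag{3}$$
Set $\theta=1/(80n^2L)$ and $\delta=(nL)^{-3}$.

> **Algorithm 2: SliceCode**
>
> Start with $t=t_0$, $x=0$ and $T=rI$. Repeat the following phase.
>
> 1. Using the center $x$ and preconditioner $T$, draw $10L$ uniform points from $K=\{F\le t\}$. Replace $x$ by their rounded average.
> 2. Put $\Delta=t-F(x)$. If $\Delta\le\theta\epsilon/2$, return $x$.
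> 3. Run Algorithm 1 on the norm with unit ball $B=\{v:F(x+v)+F(x-v)\le2t\}$, using $T$ for sampling. In case (b), smooth this norm as in Appendix D.
> 4. Store the new code together with $(x,t)$, and erase the old code. From now on, $T$ denotes the inverse Cholesky factor of $Q_J$.
> 5. Replace $t$ by an $O(L)$-bit number in $[t-\Delta/2,\,t-\Delta/4]$.

### B. Why Can a Few Slices Replace a Matrix?

Under $\pi_0$, the column $v$ spreads in every direction until the force $\nabla_v\Psi$ confines it. By rotation invariance, this force is close to $H_Uv$, although $H_U$ does not involve $v$. Thus $H_U$ must have curvature in almost all directions, including those outside the span of $U$.

Adding $H_U$ to the potential confines the directions already found. The next slice then explores the remaining ones, and $J$ rounds leave none.

The old preconditioner is needed to draw the new slices, but not to decode them. The cost of decoding therefore does not grow from one phase to the next.

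### C. Theoretical Guarantee

**Theorem 1.** *Under Assumptions 1 and 2, SliceCode can be implemented with $(nL)^{O(1)}$ value queries and $O(nL\log^8(nL))$ bits of memory. With probability at least $2/3$, it returns $x$ with $f(x)-f(x^*)\le2\epsilon$.*

The proof is in Appendices B–D. Repeating the algorithm and keeping the best point reduces the failure probability geometrically. For comparison, merely specifying an accurate minimizer can require order $n\log(1/\epsilon)$ bits.

**Corollary 1.** *If $f$ is also $\sigma$-strongly convex with $\sigma\le1$, a point within distance $\epsilon$ of $x^*$ can be found with the same guarantees, with $L=O(\log(n\Gamma/(\sigma\epsilon)))$.*

This follows by asking for objective error $\sigma\epsilon^2/2$. It applies to the regularized softmax regression studied in [4]. For any $G$-Lipschitz test loss, the output performs within $G\epsilon$ of the exact regularized minimizer.

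Theorem 1 rests on the following result, proved in Appendix A. Its constants do not depend on any smoothness bound for the norm.

**Theorem 2.** *There is $P=(n/\delta)^{O(1)}$ such that, for every norm that is $C^2$ away from the origin, Algorithm 1 satisfies with probability at least $1-\delta$*
$$\|w\|^2\le w^\top Q_Jw\le\kappa\|w\|^2\quad\text{for all }w,\qquad \kappa=18n^3C^J/\delta=(n/\delta)^{O(1)}.$$

## IV. Discussion on Smoothness

Assumption 2 is used to measure Hessians with finite precision. Since $\Gamma$ enters only through its logarithm, case (a) allows very sharp corners. Case (b) allows quasi-polynomially many pieces while keeping the memory nearly linear.

An arbitrary Lipschitz convex function can be irregular at every scale, and Theorem 1 does not cover it. The question of [8] in that generality is not settled here. There is no conflict with the feasibility lower bounds [13], [14], because a separation oracle supplies no function values.

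## V. Conclusion and Future Work

For smooth and piecewise-linear convex objectives, nearly linear memory does not force polynomial dependence on accuracy or conditioning. The oracle can regenerate a full preconditioner from a short code.

This is a complexity result. The polynomial has high degree, the method needs accurate function values, and we report no experiments. Lowering the degree and removing Assumption 2 are the main remaining problems.

## Appendix A. Analysis of the Encoder

Algorithm 1 commutes with invertible linear changes of variables. By John's theorem [24], we may therefore assume in this appendix that
$$|w|/\sqrt n\le\|w\|\le|w|,\qquad |w|\le\|w\|_*\le\sqrt n\,|w|. \tag{4}$$
Recall that $\|\nabla\phi(y)\|_*=\|y\|$ and $\langle\nabla\phi(y),y\rangle=\|y\|^2$. The matrix $H$ is positive semidefinite, homogeneous of degree zero and bounded. In particular, $\nabla\phi$ and $\nabla V$ are globally Lipschitz. Integrals over spheres use probability measure.

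**Lemma 1.** *Let $X$ be an $n$-dimensional normed space and let $h:\mathbb S^m\to X$ be $C^1$. Define*
$$h_1(e)=(m+1)\int\langle e,\omega\rangle h(\omega)\,d\omega,\qquad \mathcal Rh(e)=\int_{\mathbb S^m\cap e^\perp}\partial_eh(\omega)\,d\omega .$$
*In the norm of $L^2(\mathbb S^m;X)$, we have $\|h_1\|\le4D\|h\|$ and $\|\mathcal Rh-h_1\|\le\|h\|/C$.*

*Proof.* By density in $C^1$, assume that $h=\sum_kh_k$ is a finite sum of spherical harmonics. Its degree-one part is $h_1$.

The average of $h_k$ over $\{\omega:\langle\omega,e\rangle=t\}$ is $P_k(t)h_k(e)$, where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$ [25]. Differentiating at $t=0$ gives $\mathcal Rh_k=\lambda_kh_k$ with $\lambda_k=P_k'(0)$. These numbers vanish for even $k$. For odd $k$,
$$\lambda_1=1,\qquad \lambda_{k+2}=-\frac{k+2}{m+k-1}\lambda_k. \tag{5}$$

Normalize $\|h\|=1$, take $w$ of unit norm in $L^2(\mathbb S^m;X^*)$, and put $b_k=\int\langle w,h_k\rangle$. John's theorem and orthogonality give $\sum_k|b_k|\le\sqrt n$. The Poisson integral is a contraction on $L^2(\mathbb S^m;X)$, so $|\sum_kb_kt^k|\le1$ on $[-1,1]$. Hence $\sum_{k\le D}b_k(t/2)^k$ is bounded by $2$ on $[-1,1]$.

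V. Markov's inequality [26] says that a polynomial of degree at most $D$, bounded by $1$ on $[-1,1]$, has $k$th coefficient at most $D^k/k!$ in magnitude. Thus
$$|b_k|\le2(2D)^k/k!\qquad(k\le D).$$
The case $k=1$ proves the first claim by duality.

By (5), $|\lambda_k|\le k!\,m^{-(k-1)/2}$ for odd $k$. Since $m\ge8D^2$,
$$\sum_{3\le k\le D}|\lambda_kb_k|\le4D\sum_{i\ge1}(4D^2/m)^i\le32D^3/m .$$
The ratio in (5) always has magnitude at most $1$, and at most $1/2$ when $k\le D$. For $k>D$, it follows that
$$|\lambda_k|\le(3/m)2^{-(D-2)/2}\le6/(m\sqrt n).$$
These terms contribute at most $6/m$. The total is at most $40D^3/m=1/C$, and duality gives the second claim. ∎

For $S=[U,v]\sim\pi_Q$, write
$$g=\nabla_v\Psi(S),\qquad k(Q)=\mathbb E\|v\|^2,\qquad W=1+\operatorname{tr}Q,\qquad N=n(m+1).$$

**Lemma 2.** *With $k=k(Q)$, the following hold.*

1. *$\mathbb E\langle g,v\rangle=k\le n$, $\ \mathbb E\|g\|_*^2\le16D^2k$, and $\ \mathbb E\|g-H_Uv\|_*^2\le k/C^2$.*
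2. *$2V$ is $\chi^2_N$-distributed and independent of $S/|S|$. Also $|\nabla V|^2\le2WV$ and $\mathbb E|\nabla_vV|^2\le nW$.*
3. *If $k\le1/(2n)$, then $Q\succeq I$.*

*Proof.* The law $\pi_Q$ is invariant under $S\mapsto SO$ for orthogonal $O$. Euler's identity therefore gives $\mathbb E\langle g,v\rangle=2\mathbb E\Psi/(m+1)=k$. Integration by parts gives
$$\mathbb E[(g+Qv)v^\top]=I, \tag{6}$$
and taking traces shows $k\le n$.

Almost surely $S$ is injective, so $h(\omega)=\nabla\phi(S\omega)$ is $C^1$. At the last coordinate vector $e$, we have $h_1(e)=g$ and $\mathcal Rh(e)=H_Uv$. By rotation invariance, the law of $(h_1(e),\mathcal Rh(e))$ does not depend on $e$, and $\mathbb E\int\|h\|_*^2=k$. Lemma 1, applied with the dual norm, completes part 1.

Since $V$ is homogeneous of degree two, polar coordinates give the distributional claim in part 2. Bessel's inequality and (4) give
$$|\nabla\Psi|^2=\sum_i|\mathbb E_c[c_i\nabla\phi(Sc)]|^2\le\mathbb E_c|\nabla\phi(Sc)|^2\le2\Psi .$$
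Also $|QS|^2\le\operatorname{tr}Q\cdot\operatorname{tr}(S^\top QS)$. Cauchy–Schwarz yields $|\nabla V|^2\le2WV$. Symmetry of the columns then gives $\mathbb E|\nabla_vV|^2\le nW$ and $\mathbb E|g|^2\le k$.

Finally, test (6) on a unit eigenvector of $Q$ with eigenvalue $\lambda$. As $\mathbb E|v|^2\le nk$, we obtain $1\le\sqrt n\,k+\lambda nk$. This proves part 3. ∎

**Lemma 3.** *Let $\hat H\succeq0$ depend on $U$ and on independent randomness. Put $Q'=C(Q+\hat H)$ and $\mathcal G=\{|\hat H-H_U|_{\rm op}\le1/(Cn)\}$. Then*
$$\mathbb E\,k(Q')\le C^{-1/2}k(Q)+n\Pr(\mathcal G^c).$$

*Proof.* Condition on $U$ and $\hat H$. Put $M=Q+\hat H$ and $e=g-\hat Hv$. The potential of the conditional law of $v$ has gradient $Mv+e$. Let $p^2$ and $q^2$ be the conditional means of $\|v\|^2$ and $\|e\|_*^2$.

Let $\tilde S=\sqrt C\,S'$ with $S'\sim\pi_{Q'}$. Let $y$ be its last column and $\tilde g=\nabla_v\Psi(\tilde S)$. The potential of $\tilde S$ has gradient $My+\tilde g/C$ with respect to $y$. Put $a^2=\mathbb E\|y\|^2=Ck(Q')$. Lemma 2 and homogeneity give
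$$\mathbb E\langle\tilde g,y\rangle=a^2,\qquad \mathbb E\|\tilde g\|_*^2\le16D^2a^2 .$$

Run the stationary Langevin diffusions for these two laws, driving $v$ and $y$ by the same Brownian motion. Their drifts are globally Lipschitz. The noise cancels in $v-y$, so at every time
$$
\begin{aligned}
-\tfrac12\tfrac{d}{dt}\mathbb E|v-y|^2&=\mathbb E\langle M(v-y)+e-\tilde g/C,\;v-y\rangle\\
&\ge-q(a+p)+(a^2-4Dap)/C .
\end{aligned}
$$
The last expression is constant in time. It cannot be positive, because $\mathbb E|v-y|^2$ is finite and nonnegative. Hence
$$a^2\le a(4Dp+Cq)+Cpq,$$
which implies $a^2\le2(4Dp+Cq)^2\le64D^2p^2+4C^2q^2$.

On $\mathcal G$, (4) gives $\|(\hat H-H_U)v\|_*\le\|v\|/C$. Removing the conditioning and using Lemma 2, we get $\mathbb E[q^2;\mathcal G]\le4k(Q)/C^2$. Therefore
$$\mathbb E[a^2;\mathcal G]\le80D^2k(Q)=\sqrt C\,k(Q).$$
Divide by $C$, and use $k(Q')\le n$ outside $\mathcal G$. ∎

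**Lemma 4.** *For $S\sim\pi_Q$, uniform seeds and any $\zeta\in(0,1)$,*
$$\mathbb E\operatorname{tr}\hat H\le n\sqrt W,\qquad \mathbb E|\hat H-H_U|_{\rm op}\le2n\sqrt W\,\zeta+\frac{80WN^6}{\zeta^4\sqrt P}.$$

*Proof.* Changing variables from $\xi$ to $s$ in (1) gives $\mathbb E[Y\mid U]=H_U$. For each fixed $c\ne0$, rotation invariance and integration by parts give
$$\tau:=\mathbb E\operatorname{tr}H(Uc)=\mathbb E\operatorname{tr}H(v)=\mathbb E\langle\nabla\phi(v),\nabla_vV\rangle\le n\sqrt W .$$
This proves the first claim.

For the second, draw $c=(c_1,c')\sim N(0,I_m)$ and put $y=Uc$. Let $\Pr^*$ be the law of $(S,c)$ reweighted by $\operatorname{tr}H(y)/\tau$. The weight is homogeneous of degree zero in $S$ and has mean one for each $c$. Thus $c$ and $V$ keep their joint law under $\Pr^*$. The same change of variables shows that, for every $A$,
$$\mathbb E[\operatorname{tr}Y;\ \operatorname{tr}Y>A]=\tau\,{\Pr}^*(\operatorname{tr}Y>A). \tag{7}$$
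On the right, $Y$ is evaluated at $\xi=c_1+\langle\nabla\phi(y),u\rangle$.

Let $a$ be a unit top eigenvector of $H(y)$, chosen measurably as a function of $y$. By (2),
$$\operatorname{tr}Y\le2n(1+\xi^2)/\langle a,u\rangle^2 .$$
Jensen's inequality gives $\|S\omega\|^2\le2\Psi\le2V$ for every unit $\omega$. Hence $|\xi|\le|c|(1+2V)$, and $\mathbb E^*|\xi|\le N^2$.

To control the denominator, put $b=(1,-c_1c'/|c'|^2,0)\in\mathbb R^{m+1}$, so that $\mathbb E|b|^2\le2$. Moving $S$ in the direction $ab^\top$ fixes $y$ and increases $\langle a,u\rangle$ at unit speed. For fixed $c$ and $y$, integrate by parts in this direction, using $\langle a,u\rangle$ clipped to $[-\eta,\eta]$ as the test function. This gives
$${\Pr}^*(|\langle a,u\rangle|\le\eta)\le\eta\,\mathbb E^*[\,|b|\,|\nabla V|\,]\le\eta\sqrt{2WN}.$$

Outside an event of $\Pr^*$-probability $\zeta$, we thus have $|\xi|\le2N^2/\zeta$ and $|\langle a,u\rangle|\ge\zeta/\sqrt{8WN}$. These bounds imply $\operatorname{tr}Y\le A:=80WN^6/\zeta^4$.

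Split each probe according to whether its trace exceeds $A$. By (7), the large parts contribute at most $2\tau\zeta$ to the expected error. By pairwise independence, the bounded parts contribute at most $A/\sqrt P$ in Frobenius norm. ∎

**Proof of Theorem 2.** Put $W_j=1+\operatorname{tr}Q_j$ and $w_j=(\mathbb EW_j)^{1/2}$. Lemma 4 gives $w_{j+1}\le\sqrt C(w_j+n)$ for every $P$. Hence
$$\mathbb EW_j\le9n^2C^j. \tag{8}$$
By Markov's inequality and (4), the upper bound of the theorem fails with probability at most $\delta/2$.

Let $\zeta_0=\delta/(16n^2)$. By (8), $W_j\le18n^2C^J/\zeta_0$ except with probability $\zeta_0/2$. Given this bound, Lemma 4 lets us choose $P=(n/\delta)^{O(1)}$ so that $\mathbb E|\hat H-H_U|_{\rm op}\le\zeta_0/(2Cn)$. Thus $\Pr(\mathcal G^c)\le\zeta_0$ in every round. Iterating Lemma 3 yields
$$\mathbb E\,k(Q_J)\le nC^{-J/2}+2n\zeta_0\le\delta/(4n).$$
With probability at least $1-\delta/2$, we have $k(Q_J)\le1/(2n)$. Lemma 2 then gives $Q_J\succeq I$, and (4) gives the lower bound. ∎

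We record one more estimate. Let $v_1,v_2$ be distinct columns of $S$, and let $a$ be a unit vector depending only on $v_1$. The clipped integration by parts above gives
$$\Pr(|\langle a,v_2\rangle|\le\eta)\le\eta\,\mathbb E|\nabla_{v_2}V|\le\eta\sqrt{nW}. \tag{9}$$
For any one probe, given $c'$, the pair $(u,z/|c'|)$ has the law of $(v_1,v_2)$.

## Appendix B. Details on the Implementation

We return to the original coordinates. A matrix with $O(L)$-bit dyadic entries is *available* if a deterministic routine computes any entry from the stored data, using poly queries and $O(mnL)$ bits of workspace. The algorithm aborts if it exceeds a budget. This can happen only on the failure events counted below.

**Lemma 5 (Applegate and Kannan [27]).** *Let $V$ be convex and $\Lambda$-Lipschitz on $[-\Lambda,\Lambda]^N$, with $\Lambda\ge1$. Run the lazy Metropolis walk on a grid of mesh $(N\Lambda/\eta)^{-O(1)}$ for $(N\Lambda/\eta)^{O(1)}$ steps, and output a uniform point of the last cell. The output is within total variation distance $\eta$ of the density proportional to $e^{-V}$ on the cube.*

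The walk stores only a constant number of grid points and a counter. Its acceptance probability is 1-Lipschitz in the difference of potentials. It therefore suffices to estimate $V$ with expected error $\eta$ divided by the number of steps.

**Lemma 6.** *Let $A$ be available and symmetric, with eigenvalues between $2^{-O(L)}$ and $2^{O(L)}$. Then a matrix $T$ with $\frac12I\preceq T^\top AT\preceq2I$ is available.*

*Proof.* Let $A_{[j]}$ be the leading $j\times j$ block and $d_j$ its determinant, with $d_0=1$. Take the $j$th column of $T$ to be $\sqrt{d_j/d_{j-1}}\,A_{[j]}^{-1}e_j$, padded with zeros. Then $T^\top AT=I$, and rounding to $O(L)$ bits gives the stated bounds. By Cramer's rule, each entry is determined by three minors.

After clearing denominators, a minor is an integer of $O(nL)$ bits. Modulo a prime $p>n$, compute the traces of the first $n$ powers of the submatrix by repeated matrix–vector products. Newton's identities then give its determinant, using $O(n\log p)$ bits. Chinese remaindering over $O(nL)$ primes of size poly recovers the minor in $O(nL)$ space. ∎

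Call a norm *regular* if it is within a factor $2^{O(L)}$ of $|\cdot|$, and $H$ has bound and Lipschitz constant $2^{O(L)}$ on the Euclidean unit sphere.

**Lemma 7.** *Suppose a regular norm can be evaluated to any $O(L)$ bits with poly queries and $O(nL)$ workspace. Suppose also that an available $T$ satisfies $|w|/\mathrm{poly}\le\|Tw\|\le\mathrm{poly}\cdot|w|$. Then Algorithm 1 can be run with poly queries and $O(JmnL)$ bits. With probability at least $1-3\delta$, its code makes available a symmetric $\tilde Q$ with*
$$\tfrac12\|w\|^2\le w^\top\tilde Qw\le2\kappa\|w\|^2\quad\text{for all }w.$$
*The routine for $\tilde Q$ does not use $T$.*

*Proof.* First consider an exact run. For a suitable $\rho=2^{-O(L)}$, the following hold in all rounds with probability at least $1-\delta$:

- Every coordinate of every point $\alpha_j+i\beta_j\bmod1$ lies in $[\rho,1-\rho]$.
- We have $|U_j|\le1/\rho$.
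- Every probe line $z+\mathbb Ru$ is at distance at least $\rho$ from the origin.

The first statement is a union bound. The second follows from $\|S\omega\|^2\le2V$ and Lemma 2. The third follows from (8) and (9) with $a\perp u$, since $|c'|\ge2^{-O(L)}$ with high probability. Converting from John coordinates costs only a factor $2^{O(L)}$.

On this event, each probe is a $2^{O(L)}$-Lipschitz function of the code in a neighborhood of radius $2^{-O(L)}$. Indeed, the quantile functions and $H$ are used away from their singularities. The derivative in (1) and the factor $1+u^\top Hu$ in (2) are at least one.

Finite differences give $\nabla\phi$ and any entry of $H$ to any $O(L)$ bits, and bisection solves (1). A code rounded to sufficiently many $O(L)$ bits therefore determines, by a deterministic routine, every entry of $Q_j$ to any prescribed error $2^{-O(L)}$. The routine processes one probe at a time, and computes entries $(i,i')$ and $(i',i)$ identically.

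It remains to draw the slices. In the coordinates $S=T\bar S$, all but an arbitrarily small inverse polynomial fraction of $\pi_{Q_j}$ lies in a cube of size poly. As long as $w^\top Q_jw\le\kappa\|w\|^2$, the potential is poly-Lipschitz on this cube. Estimate $\Psi(S)=(m+1)\int\phi(S\omega)\,d\omega$ by fresh Monte Carlo samples, and compute the quadratic term with the decoder.

By Lemma 5, each stored slice can be coupled to be a rounding of an exact sample, with failure probability at most $\delta/J$. We store it in the original coordinates. The $Q_j$ increase with $j$, so Theorem 2 supplies both the bounds needed by the sampler and the conclusion. ∎

## Appendix C. Convergence Analysis for Smooth Objectives

**Proof of Theorem 1 in case (a).** We maintain the invariant that, at the start of each phase, $T$ is available and
$$x+\Lambda^{-1}T\mathbb B\subseteq K\subseteq x+\Lambda T\mathbb B,\qquad \Lambda=8\sqrt\kappa/\theta. \tag{10}$$
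It holds initially by (3). Write $F^*=\min F$. Steps 2 and 5 ensure $t-F^*\ge\theta\epsilon/4$, so $K$ always contains a ball of radius $2^{-O(L)}$.

*Finding a center.* Let $\mu$ be the Minkowski functional of $T^{-1}(K-x)$. It is $\Lambda$-Lipschitz and can be computed by bisection. For $\lambda>n$, the density proportional to $e^{-\lambda(\mu-1)_+}$ is within total variation distance $n/(\lambda-n)$ of the uniform law on this body. Lemma 5 therefore implements Step 1 with failure probability $\delta$.

By John's theorem, there are a point $c$ and a centered ellipsoid $E$ with $c+E\subseteq K\subseteq c+nE$. A uniform point $y$ lies in $c+(1-\frac1{2n})(K-c)$ with probability at least $1/2$. In that case $y+\frac1{2n}E\subseteq K$.

At least one of the $10L$ samples has this property, except with probability $2^{-10L}\le\delta$. Since $K-K\subseteq2nE$, their average $\bar y$ satisfies $\bar y+2\theta(K-K)\subseteq K$. After rounding to $O(L)$ bits, the new center satisfies
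$$x+\theta(K-K)\subseteq K. \tag{11}$$

*Progress.* Let $x_F$ minimize $F$. By (11), $x+\theta(x-x_F)\in K$. Convexity gives $F(x)\le(t+\theta F^*)/(1+\theta)$, and hence
$$\Delta\ge\tfrac\theta2(t-F^*).$$
If the algorithm stops, then $f(x)\le t\le F^*+\epsilon\le f(x^*)+2\epsilon$. Otherwise Step 5 multiplies $t-F^*$ by at most $1-\theta/8$. There are therefore $O(L/\theta)=O(n^2L^2)$ phases.

*The norm.* We claim that
$$\theta(K-K)\subseteq B\subseteq K-K. \tag{12}$$
The first inclusion follows from (11). If $v\in B$, then $F(x\pm v)\le2t-F^*$. Both points $(x\pm v+x_F)/2$ thus lie in $K$, and their difference is $v$. This proves (12). Together with (10), it shows that $T$ meets the hypothesis of Lemma 7.

To check regularity, put $\psi(v)=F(x+v)+F(x-v)-2F(x)$, so that $B=\{\psi\le2\Delta\}$. At $y=v/\|v\|$, convexity gives $\langle\nabla\psi(y),y\rangle\ge2\Delta>\theta\epsilon$. Implicit differentiation gives
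$$\nabla\|v\|=\frac{\nabla\psi(y)}{\langle\nabla\psi(y),y\rangle}.$$
Differentiating again expresses $H$ through $y$, $\nabla\psi(y)$ and $\nabla^2\psi(y)$, with only powers of $\langle\nabla\psi(y),y\rangle$ in the denominators. Assumption 2(a), (3) and (12) now show that the norm is regular. Bisection along a ray evaluates it.

*Restoring the invariant.* Lemmas 6 and 7 provide a new available $T$ with $\frac12T\mathbb B\subseteq B\subseteq2\sqrt\kappa\,T\mathbb B$. The next sublevel set $K'$ satisfies $(K+x)/2\subseteq K'\subseteq K$. By (11) and (12),
$$x+\tfrac\theta2B\subseteq K'\subseteq x+\theta^{-1}B.$$
Thus (10) holds again with the same $\Lambda$.

*Resources.* Each phase fails with probability $O(\delta)$. The total failure probability is $O(1/(nL))\le1/3$.

At most two codes are stored at once. The sampler calls the routine for $T$, which calls the old decoder, which evaluates a norm by querying $f$. The sampler also evaluates the new norm and calls the new decoder. No decoder calls an earlier one, so the nesting depth is constant and the number of queries is poly. The memory is $O(JmnL)$, with $J=O(\log(nL))$ and $m=O(\log^7n)$. ∎

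## Appendix D. Convergence Analysis for Piecewise-Linear Objectives

**Proof of Theorem 1 in case (b).** Only the norm and its evaluation change. Let $\ell_i$ be the affine pieces of $F$, with slopes $a_i$. The Minkowski functional of $B$ is $\mu(v)=\max_{p\in\mathcal P}\langle p,v\rangle$, where $\mathcal P$ is the vertex set of the polar of $B$. Each vertex has the form
$$p=\frac{a_i-a_j}{2t-\ell_i(x)-\ell_j(x)} .$$
There are $2^{O(L)}$ vertices, each an integer vector divided by an $O(L)$-bit number. Distinct vertices are therefore at least $2^{-O(L)}$ apart. No three are collinear, so any three span a triangle of area at least $2^{-O(L)}$.

Run Algorithm 1 on
$$\|v\|=\Big(\sum_{p\in\mathcal P}\langle p,v\rangle_+^{\,q}\Big)^{1/q},$$
where the integer $q=2^{O(L)}$ is chosen below. This norm is regular, and $\mu\le\|\cdot\|\le|\mathcal P|^{1/q}\mu\le2\mu$. The constant in (10) absorbs the factor two. For large $q$, the functional $\mu$ is accurate enough for the sampler. It remains to compute $\nabla\phi$ and $H$ on the probe lines.

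On a probe line, each vertex defines an affine function $s\mapsto\langle p,z+su\rangle$. There is $\rho=2^{-O(L)}$, independent of $q$, such that the following hold on all probe lines with probability at least $1-\delta$:

- Any two slopes differ by at least $\rho$.
- For each vertex, its crossing times with the other vertices are at least $\rho$ apart.

The first statement follows from (8), (9) and a union bound. For the second, the difference between the crossing times of $p$ with $p'$ and with $p''$ is $\langle a,z\rangle$, where
$$a=\frac{p-p''}{\langle p-p'',u\rangle}-\frac{p-p'}{\langle p-p',u\rangle}.$$
This vector depends only on $u$, and the area bound gives $|a|\ge2^{-O(L)}$. Apply (9) and a union bound again. After halving $\rho$, both properties also hold for the rounded code.

The breakpoints of $\mu$ on the line are thus at least $\rho$ apart. At distance $h$ from all breakpoints, the top vertex exceeds every other by at least $\rho h$. When $h\ge\rho/8$, finite differences of $\mu$ recover that vertex to any $O(L)$ bits.

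Given $s$, compute the second difference of $\mu$ along the line with step $\rho/4$. It is at least $\rho^2/8$ if a breakpoint lies within $\rho/8$ of $s$. It is zero if none lies within $\rho/4$. Comparing it with $\rho^2/16$ therefore certifies one of two cases.

1. No breakpoint lies within $\rho/8$. Recover the top vertex at $s$.
2. A breakpoint lies within $\rho/4$. Recover its two vertices at $s\pm\rho/2$. These points are at distance at least $\rho/4$ from all breakpoints.

In either case, every other vertex is at least $\rho^2/8$ below the maximum at $s$. Omitting these vertices changes $\nabla\phi$ and $H$ by at most
$$q^{O(1)}\,2^{O(L)}\exp(-q\,2^{-O(L)}).$$
For a sufficiently large $q=2^{O(L)}$, this is below the accuracy $q^{-O(1)}2^{-O(L)}$ required by the decoder. Lemma 7 therefore holds with failure probability $4\delta$, and the argument of Appendix C applies. ∎
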